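# Which Macro-Effects Have Macro-Causes? Rigidity of Subsidiary Variables under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A macro-level causal description is useful when the effect of interest is controlled by a few aggregate features of the input. We characterize two basic cases of this, for systems with additive nondegenerate Gaussian noise whose mean response can be manipulated throughout an open set. First, let the effect be any measurable function of the response with at least three outcomes, and suppose one of its non-null events avoids an open cone (this is automatic for semialgebraic effects). We prove that it has a continuous scalar cause if and only if it is a function of one linear form or of the noise-normalized distance to an affine subspace. Second, a polynomial effect with $k$ functionally independent coordinates needs a cause of dimension at least $k$. We prove that $k$ dimensions suffice exactly when the inner products of its gradients depend functionally on the effect, in which case the macro-level is an equidistant foliation. The scalar causes in the first theorem all come from symmetry, while higher-dimensional causes need not. Both theorems use a single noise level.

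## 1 INTRODUCTION

Scientists describe gases by temperature, oceans by regional averages and neural populations by mean firing rates. Each description replaces a vast micro-state by a few numbers, and claims that manipulations which agree on those numbers have the same effect. The same kinds of aggregate recur across fields, above all weighted sums and sums of squares. This might be a habit, which an automatic search over nonlinear features would overcome. It might also be that few other aggregates work.

Chalupka, Perona and Eberhardt (2016) give the framework in which to ask the question. They construct the *fundamental* cause and effect of a system from its micro-variables. They call a coarser pair *subsidiary* when manipulations of the coarse cause are unambiguous for the coarse effect. Their algorithm finds the subsidiary pairs of a finite system by enumerating all coarsenings of the effect. They note that macro-variables may compress very little, and they associate non-interacting subsidiary causes with symmetries of the system. Their theory does not say which effects have small causes.

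We study this question for the standard continuous model, a response corrupted by Gaussian noise, and obtain three results.

1. We classify the measurable effects that have a scalar cause, under a mild condition at infinity. Every binary effect has one. With three or more outcomes, only weighted sums and sums of squares remain.
2. We classify, in all dimensions, the polynomial effects whose cause has the same dimension as the effect. The criterion is a rank condition that can be checked at a random point.
3. For reversible linear systems with invertible dynamics, we show that every measurable macro-variable which is its own cause is polynomial, so that the second classification covers it.

### 1.1 A Motivating Example: Summaries of a Neural Population

An experimenter controls the mean activities of $d\ge 2$ neurons, each of which fluctuates with independent unit Gaussian noise. She records a summary of the population as *low*, *medium* or *high*. She then looks for a single continuous "drive", computed from the stimulus in any way she likes, that determines the probabilities of the three outcomes.

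If the summary is the average activity, such a drive exists. It also exists for the variance across neurons. It does not exist for the peak activity, whichever two thresholds she uses and however narrow the open range of stimuli. Nor does it exist for a three-class decision tree or ReLU network, unless the decision boundaries are parallel hyperplanes, concentric spheres or coaxial round cylinders. Had she recorded only *low* or *high*, she would have found a drive for every one of these summaries.

## 2 SUBSIDIARY VARIABLES IN GAUSSIAN SYSTEMS

### 2.1 The Model

We write $I$ for the micro-level input, $J$ for the micro-level response, and $\mathrm{man}(i)$ for the manipulation that sets $I=i$.

**Definition 1 (Gaussian System).** The input ranges over an open set $\mathcal I\subset\mathbb R^n$. Under $\mathrm{man}(i)$,
$$J=\mu(i)+N,\qquad N\sim\mathcal N(0,\Sigma),$$
where $\Sigma$ is positive definite and $\mu:\mathcal I\to\mathbb R^d$ is continuously differentiable with surjective derivative.

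The map $\mu$ may be nonlinear. The input may be confounded with the noise in observational data, since only manipulated distributions enter. We choose coordinates so that $\Sigma=\mathrm{Id}$. **All distances, gradients and isometries below refer to these coordinates.**

The fundamental cause of this system is $\mu(I)$ and the fundamental effect is $J$. Any further compression must come from subsidiary variables.

A *macro-effect* is a Borel map $E:\mathbb R^d\to\mathbb R^p$, applied to $J$. An *event* of $E$ is the preimage of a Borel set. Put
$$Tf(x)=\mathbb E f(x+N).$$
The *response function* of an event $A$ is $T1_A$, so that $P(J\in A\mid\mathrm{man}(i))=T1_A(\mu(i))$. Response functions are real-analytic.

### 2.2 The Dimension of a Cause

**Definition 2 (Cause, Cause Dimension).** A map $C$ on a set $U\subset\mathcal I$ is a *cause* of $E$ on $U$ if
$$C(i)=C(i')\ \Longrightarrow\ P(E\mid\mathrm{man}(i))=P(E\mid\mathrm{man}(i')).$$
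The *cause dimension* $\operatorname{cdim}E$ is the least $k$ such that $E$ has a continuous cause $C:U\to\mathbb R^k$ on some nonempty open $U$.

The displayed condition excludes ambiguous manipulations (Spirtes and Scheines, 2004). It is the first condition in the definition of subsidiary variables by Chalupka et al. Their second condition selects the coarsest such $C$. Continuity prevents us from coding several numbers into one. Allowing $U$ to be small makes the impossibility results stronger.

The *rank* of a family of analytic functions is the largest dimension spanned by their gradients at one point. It is attained on a dense open set of *regular* points.

**Lemma 3.** *The cause dimension of $E$ equals the rank of its response functions.*

*Proof.* Let the rank be $r$. Near a regular point, $r$ response functions determine all the others, so $\operatorname{cdim}E\le r$.

Conversely, let $C:U\to\mathbb R^k$ be a continuous cause. The open set $\mu(U)$ contains a regular point, and hence a small $r$-dimensional disc on which $r$ response functions are jointly injective. Lift the disc to $U$ by a local section of $\mu$. Then $C$ is injective on the lift, and invariance of domain gives $k\ge r$. ∎

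## 3 SCALAR CAUSES

We say that $E$ has *at least three outcomes* if $\mathbb R^d$ splits into three of its events, each of positive Lebesgue measure.

**Definition 4 (Cone Condition).** An effect satisfies the *cone condition* if one of its events of positive measure is disjoint from a cone $\{x_0+r\omega:r>0,\ \omega\in O\}$, where $O\subset\mathbb R^d$ is nonempty and open.

The condition holds if some event of positive measure is bounded. It also holds for every semialgebraic effect that is not almost everywhere constant, because finitely many polynomials have constant signs on a suitable cone. This covers polynomials, decision trees and ReLU networks. The condition requires no smoothness of the boundaries between outcomes.

**Theorem 5 (Scalar Causes).** *In a Gaussian system, let $E$ be a macro-effect with at least three outcomes that satisfies the cone condition. Then $\operatorname{cdim}E=1$ if and only if $E$ is almost everywhere a function of*
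$$q(x)=v\cdot x\qquad\text{or}\qquad q(x)=\operatorname{dist}(x,S)^2,$$
*for some vector $v\neq0$ or some proper affine subspace $S$. In that case $q\circ\mu$ is a cause of $E$ on all of $\mathcal I$.*

The proof is in Section 6. The level sets of $q$ are the orbits of a group of isometries. So a scalar cause that is valid on an arbitrarily small open set of inputs forces a global symmetry of the effect.

Two of the hypotheses cannot be removed.

1. **Three outcomes are needed.** An effect $1_A$ always has the scalar cause $T1_A\circ\mu$.
2. **The effect must be a function of the response.** Let $c$ be any real trigonometric polynomial. The operator $T$ is invertible on trigonometric polynomials. For small $\varepsilon$, a randomized read-out can therefore report its first two outcomes with probabilities $\frac13+\varepsilon T^{-1}c$ and $\frac13+\varepsilon T^{-1}(c^2)$, evaluated at $J$. It has the scalar cause $c\circ\mu$.

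The proof continues the response functions to complex inputs, where they factor through a common entire function $c$. The third outcome forces $c$ to grow more slowly than a Gaussian. The cone condition then makes $c$ a polynomial, and the boundedness of probabilities limits its degree to two. A wave equation eliminates the remaining quadratics.

## 4 CAUSES OF HIGHER DIMENSION

Now let $E=(e_1,\dots,e_p)$ be a nonconstant polynomial map. Its rank $k$ counts the degrees of freedom of the effect. We ask when the cause can be equally concise.

**Definition 6 (Saturation, Fibre).** The *saturation* of a family of polynomials is the algebra of all polynomials that can be added to the family without raising its rank. We write $\mathcal A_E$ for the saturation of $\{e_1,\dots,e_p\}$. A *fibre* of an algebra is a maximal set on which all its elements are constant. A fibre is *regular* if it contains a regular point.

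Thus $\mathcal A_E$ consists of the polynomials that are functions of $E$ near a regular point.

**Theorem 7 (Matched Dimensions).** *In a Gaussian system, let $E$ be a polynomial effect of rank $k\ge1$. Then $\operatorname{cdim}E\ge k$, and the following are equivalent:*

- *(a) $\operatorname{cdim}E=k$;*
- *(b) $\nabla e_l\cdot\nabla e_m\in\mathcal A_E$ for all $l,m$;*
- *(c) the Laplacian maps $\mathcal A_E$ into itself.*

*When they hold, $P(E\mid\mathrm{man}(i))$ depends only on the fibre of $\mathcal A_E$ containing $\mu(i)$, and any two regular fibres are equidistant. Moreover, for some point $x_0$ and orthogonal projection $P$, the algebra $\mathcal A_E$ is spanned by homogeneous polynomials in $P(x-x_0)$ and contains $|P(x-x_0)|^2$.*

Two sets are equidistant if every point of either lies at one and the same distance from the other. The proof is in Section 7.

Condition (a) assumes no relation between the forms of the cause and the effect. The conclusion is that they are, locally, the *same* aggregate, applied to the mean response and to the actual response. That aggregate always determines a sum of squares, at least locally.

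Condition (b) compares the ranks of two Jacobians, so evaluating them at one random point decides it with probability one. In the motivating example, the mean and variance together pass this test. Adding the third moment fails it when $d\ge4$, because $|\nabla\sum_l x_l^3|^2=9\sum_l x_l^4$.

The algebras in Theorem 7 are the saturated *Laplacian algebras* of Mendes and Radeschi (2020a,b). Those authors put Laplacian algebras in bijection with decompositions of a sphere into equidistant submanifolds. The search for polynomial macro-levels of matched dimension is therefore the search for such decompositions.

### 4.1 Variables That Are Their Own Cause

In a dynamical system one often wants a macro-variable whose next value is governed by its current value. For reversible linear dynamics, the polynomial hypothesis then costs nothing.

**Corollary 8 (Self-Contained Levels).** *Let $J=MI+N$ on $\mathbb R^d$, with $M$ symmetric and all its eigenvalues of modulus in $(0,1)$. Let $\pi$ be a nonconstant Borel macro-variable such that $P(\pi(J)\mid\mathrm{man}(i))$ is almost everywhere a function of $\pi(i)$. Then, up to null sets, $\pi$ has the same events as a polynomial map satisfying conditions (b) and (c) of Theorem 7.*

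### 4.2 A Level without Symmetry

The symmetry found in Theorem 5 does not persist in higher dimensions. We use the octonionic Hopf map, a classical example from the theory of foliations (see Radeschi, 2014). There are symmetric $16\times16$ matrices $P_0,\dots,P_8$ that generate the full matrix algebra and satisfy
$$P_lP_m+P_mP_l=2\delta_{lm}\mathrm{Id},\qquad \sum_l(x^\top P_lx)^2=|x|^4.$$
Put $e_l(x)=x^\top P_lx$. Then $\nabla e_l\cdot\nabla e_m=4\delta_{lm}|x|^2$, so $E$ has rank 9 and satisfies (b). Its cause compresses sixteen dimensions to nine.

An isometry that preserves $E$ must fix the origin and commute with every $P_l$. It is therefore $\pm\mathrm{Id}$, and no group of isometries accounts for the seven discarded dimensions.

## 5 DISCUSSION AND CONCLUSION

General theories of causal abstraction define when two levels are consistent (Rubenstein et al., 2017; Beckers and Halpern, 2019). Explicit analyses of linear systems take the aggregation to be linear (Barnett and Seth, 2023; Liu et al., 2024; Massidda et al., 2024). Rosas (2025) shows how symmetries produce closed levels. Our results address the converse question of which nonlinear levels can exist at all.

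The shapes in our conclusions are well known. Hyperplanes, spheres and round cylinders are the isoparametric hypersurfaces of Euclidean space (Segre, 1938). Related rigidity theorems hold for heat flows whose isothermal surfaces stay fixed at all times (Alessandrini, 1990; Magnanini and Sakaguchi, 2002). Submersions that carry Brownian motion to a diffusion were studied by Pauwels and Rogers (1988). These results concern a continuum of times. A cause–effect system supplies only one noise level, and its cause is not assumed to resemble its effect.

In Theorem 7, the implication (b) ⇒ (c) is an algebraic version of the fact that singular Riemannian foliations of spheres have basic mean curvature (Alexandrino and Radeschi, 2015). The consequences of (c) use the higher products of Mendes and Radeschi (2020a). We include proofs of these parts for completeness. To our knowledge, Theorem 5 and the implication (a) ⇒ (c) are new.

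Several questions remain. We do not know whether the cone condition is necessary. We have not classified polynomial effects with $k<\operatorname{cdim}E<d$, or general measurable effects with causes of dimension two or more. The results also concern exact levels, and approximate levels may be more plentiful.

Within their scope, the theorems explain why a few aggregates recur. Under Gaussian noise, an exact scalar cause of a graded semialgebraic effect can always be taken to be a weighted sum or a sum of squares of the mean response.

## 6 SUPPLEMENTARY MATERIAL: THE SCALAR CAUSES THEOREM

For bounded $f$, the formula
$$Tf(z)=(2\pi)^{-d/2}\int f(s)\,e^{-(s-z)\cdot(s-z)/2}\,ds$$
extends $Tf$ to an entire function on $\mathbb C^d$, and
$$|Tf(x+\mathrm iy)|\le\|f\|_\infty\, e^{|y|^2/2}.\tag{1}$$
The operator $T$ commutes with isometries. It is injective on tempered distributions, since its Fourier multiplier has no zeros.

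Write $M(r,g)=\max_{|\zeta|=r}|g(\zeta)|$. Besides the two-constants theorem, we use three classical facts about entire functions of one variable.

- **Pólya's inequality** (Pólya, 1926). There is an absolute constant $a_0>0$ such that $M(r,\varphi\circ g)\ge M(a_0M(r/2,g),\varphi)$ whenever $g(0)=0$.
- **Wiman's theorem** (Boas, 1954, Ch. 3). If $\varphi$ is nonconstant and has order less than $1/2$, then $\limsup_{r\to\infty}\min_{|\zeta|=r}|\varphi(\zeta)|=\infty$.
- **The Phragmén–Lindelöf principle** (Boas, 1954, Ch. 1). If a function of order at most 2 is bounded by $K$ on the boundary of a sector of opening less than $\pi/2$, it is bounded by $K$ inside.

*Proof of Theorem 5.* If $E$ is a function of $q$, its events are invariant under a group of isometries whose orbits are the level sets of $q$. So are its response functions, and hence $q\circ\mu$ is a cause. The response functions are not all constant, because $T$ is injective. Thus $\operatorname{cdim}E=1$.

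Conversely, assume $\operatorname{cdim}E=1$. Let $A$ be the event given by the cone condition. Since there are three outcomes, we can choose an event $B$ such that $1,1_A,1_B$ are linearly independent modulo null sets. Put $F=T1_A$ and $G=T1_B$. Both are nonconstant. By Lemma 3, $dF\wedge dG=0$ on $\mathbb R^d$, and hence on $\mathbb C^d$.

**(i) There are entire functions $c:\mathbb C^d\to\mathbb C$ and $\varphi,\psi:\mathbb C\to\mathbb C$ with $F=\varphi\circ c$ and $G=\psi\circ c$.**

This is an instance of Stein factorization (Stein, 1956); here is the argument. Fix $z_0$. Choose affine coordinates $(z',\zeta)$ centered there, with $F$ nonconstant on the $\zeta$-axis. There are a small disc $D$, a ball $B'$ and $\eta>0$ such that $|F-F(z_0)|>\eta$ on $B'\times\partial D$.

Let $w$ be a regular value of $F$ with $|w-F(z_0)|<\eta$. Each component of $\{F=w\}$ in $B'\times D$ is a finite branched cover of $B'$, so it meets the axis. The function $G$ is constant on that component. Regular values are dense, so $(F,G)$ maps a neighborhood of $z_0$ into the image of the axis, which is an irreducible germ of an analytic curve in $\mathbb C^2$. This germ is unique because $F$ is nonconstant. By the removable singularity theorem, $(F,G)$ lifts holomorphically to its normalization.

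The irreducible curve germs in $\mathbb C^2$ form a Riemann surface, with normalizations as charts; it is Hausdorff by the identity theorem. By uniqueness, the local lifts combine into a holomorphic map from $\mathbb C^d$ to one component of this surface. Lift that map to the universal cover. The cover is not the disc, by Liouville's theorem. It is not the sphere, since it carries a nonconstant holomorphic map to $\mathbb C^2$. So it is $\mathbb C$, which proves (i).

**(ii) At least one of $\varphi,\psi$ is transcendental.**

Suppose both are polynomials. Some nontrivial complex linear combination of them has degree below the larger of their degrees. Let $h$ be the same combination of $1_A$ and $1_B$. By (1), the function $H=Th$ satisfies
$$|H(x+\mathrm iy)|\le Ke^{\theta|y|^2/2}$$
for some $K$ and some $\theta<1$.

Hence $\tilde h(x)=\mathbb E H(x+\mathrm iN)$ is bounded and continuous. With an independent copy $N'$, the mean value property gives
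$$T\tilde h(x)=\mathbb E H(x+N'+\mathrm iN)=H(x).$$
So $h=\tilde h$ almost everywhere. Since $h$ takes finitely many values, it is almost everywhere constant. This contradicts the choice of $B$.

**(iii) The function $c$ is a polynomial.**

Suppose not. Let $x_0$ be the apex of the cone, and normalize so that $c(x_0)=0$. Infinitely many homogeneous Taylor terms of $c$ at $x_0$ are nonzero, and their real zero sets are null. We can therefore choose $\omega\in O$ such that $g(\zeta)=c(x_0+\zeta\omega)$ is transcendental. By (1) and Pólya's inequality,
$$\log M\big(a_0M(r/2,g),\chi\big)\le |\omega|^2r^2/2\qquad\text{for }\chi=\varphi,\psi.\tag{2}$$

The quantity $M(r/2,g)$ eventually exceeds every power of $r$, so (2) shows that $\varphi$ has order zero. For transcendental $\chi$ we have $\log M(\rho,\chi)/\log\rho\to\infty$. Thus (ii) and (2) also give
$$\log M(r,g)=o(r^2).\tag{3}$$

On the path $g([0,\infty))$ we have $|\varphi|\le1$, so the path is bounded by Wiman's theorem. The event $A$ misses a ball of radius proportional to $r$ around $x_0+r\omega$. Hence, for some $\delta>0$,
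$$\varphi(g(r))=F(x_0+r\omega)=O(e^{-\delta r^2}).$$
It follows that $g(r)$ converges to a zero $w_0$ of $\varphi$. That zero has finite multiplicity, so $|g(r)-w_0|=O(e^{-\delta'r^2})$ for some $\delta'>0$.

Apply the two-constants theorem in the disc $|\zeta|<R$ slit along $[R/2,R]$. Seen from any point with $|\zeta|\le R/4$, the slit has harmonic measure at least an absolute constant $b_0>0$. With (3), this gives
$$\log|g(\zeta)-w_0|\le-b_0\delta'R^2/4+o(R^2).$$
Letting $R\to\infty$ yields $g\equiv w_0$, a contradiction.

**(iv) The degree $m$ of $c$ is at most 2.**

Choose a real line, parametrized at unit speed, on which $c$ has degree $m$ and $F$ is nonconstant. Restrict both functions to its complexification, with coordinate $\zeta=s+\mathrm it$.

Near infinity, $c$ is a constant multiple of the $m$-th power of a conformal map $\zeta+O(1)$. So for each $m$-th root of unity $\epsilon$ and each real $s$ of large modulus, there is $\zeta=s+O(1)$ with $c(\zeta)=c(\epsilon s)$. Then $F(\epsilon s)=F(\zeta)$, and (1) shows that $F$ is bounded on every line $\epsilon\mathbb R$.

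If $m=3$ or $m\ge5$, these lines cut the plane into sectors of opening at most $\pi/3$. By Phragmén–Lindelöf, $F$ is bounded, and hence constant.

If $m=4$, then $|F|\le K$ on both axes for some $K\ge1$. Fix $\eta>0$. In the first quadrant, the function $F(\zeta)e^{\mathrm i\eta\zeta^2/2}$ has modulus $|F|e^{-\eta st}$. This is at most $K$ on the imaginary axis and, by (1), on the ray $t=\eta s$. It is therefore at most $K$ between them. Letting $\eta\to0$ gives $|F|\le K$ on the quadrant. The other quadrants are symmetric, so $F$ is again constant.

Both cases contradict the choice of line.

**(v) Only linear and round quadratics occur.**

The gradient of $F$ is real on $\mathbb R^d$. Let $q$ be a nonconstant one of the real polynomials $\operatorname{Re}c$ and $\operatorname{Im}c$. Then $\deg q\le2$ and $dF\wedge dq=0$. After a rotation,
$$\partial_lq=\ell_l(x_l)=\lambda_lx_l+\beta_l.$$
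Call the coordinate $l$ *active* if $\ell_l\not\equiv0$. On a dense open set $\nabla F$ is a nonzero multiple of $\nabla q$. So $F$ depends on every active coordinate, and hence so does $f=1_A$.

Suppose coordinates 1 and 2 are active and $\lambda_1\ne\lambda_2$. We have $\ell_1\partial_2F=\ell_2\partial_1F$. Using the identity $x_l\,Tg=T\big((x_l-\partial_l)g\big)$ and the injectivity of $T$, we obtain the distributional equation
$$\partial_1\partial_2f=a(x_1)\,\partial_2f+b(x_2)\,\partial_1f,\qquad a=\frac{\ell_1}{\lambda_1-\lambda_2},\quad b=\frac{-\ell_2}{\lambda_1-\lambda_2}.$$
Put $\alpha=\exp(-\int a)$, $\rho=\exp(-\int b)$ and $u=\alpha(x_1)\rho(x_2)f$. Then $\partial_1\partial_2u=ab\,u$ is locally bounded.

Work in a bounded box, and suppress the coordinates other than the first two. By mollification, for almost all arguments,
$$u(s,t)-u(s',t)-u(s,t')+u(s',t')=O(|s-s'|).$$
Let $D(t)=f(s,t)-f(s',t)\in\{0,\pm1\}$. Since $\alpha$ is smooth and positive,
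$$D(t)\rho(t)-D(t')\rho(t')=O(|s-s'|),$$
with a constant that depends only on the box.

The function $\rho$ is bounded away from zero on the box. So for small $|s-s'|$, the function $D$ is almost everywhere constant. Since $b\not\equiv0$, the function $\rho$ is nonconstant, so for small $|s-s'|$ this constant is zero. Thus $f$ does not depend on $x_1$, a contradiction.

All active coordinates therefore have the same $\lambda_l$. Up to an affine change of its values, $q$ is a linear form or the squared distance to an affine subspace.

**(vi) The whole effect is a function of $q$.**

If only one coordinate is active, replace $q$ by that coordinate. The level sets of $q$ are now connected, and they are the orbits of a closed group of isometries.

By Lemma 3, every response function $H$ satisfies $dH\wedge dF=0$, and hence $dH\wedge dq=0$. So $H$ is invariant under the group. Since $T$ is injective, every event of $E$ is invariant under each group element up to a null set. By Fubini's theorem for Haar measure, it agrees almost everywhere with an event of $q$. Countably many events determine $E$, which completes the proof. ∎

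## 7 SUPPLEMENTARY MATERIAL: THE MATCHED DIMENSIONS THEOREM

All algebras are subalgebras of $\mathbb R[x_1,\dots,x_d]$ containing the constants. An algebra is *saturated* if it equals its saturation. We write $\Gamma(a,b)=\nabla a\cdot\nabla b$, and the subscript $\le n$ restricts to degree at most $n$.

Near a regular point of an algebra of rank $k$, choose a box with analytic coordinates $(c,\tau)$, where $c=(c_1,\dots,c_k)$ consists of elements of the algebra. On this box every element is a function of $c$. Conversely, a polynomial that is a function of $c$ on the box lies in the saturation, because the relevant Jacobian minors vanish identically.

An algebra $\mathcal C$ of rank $k$ satisfies
$$\dim\mathcal C_{\le n}=\Theta(n^k).\tag{4}$$
Monomials in $c$ give the lower bound. For the upper bound, an element of degree at most $n$ is determined by its $n$-jet in the variables $c$ at one point.

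### 7.1 Two Lemmas

**Lemma 9 (Transfer).** *Let $\mathcal B$ be saturated of rank $k\ge1$, and let $\mathcal U\subset\mathcal B$ be a subspace with $\dim\mathcal U_{\le n}=\Theta(n^k)$. If a differential operator $D$ with polynomial coefficients maps $\mathcal U$ into $\mathcal B$, then it maps $\mathcal B$ into $\mathcal B$.*

*Proof.* In a box as above,
$$\partial_{\tau_l}D[\varphi(c)]=\sum_\alpha\kappa_\alpha(c,\tau)\,\partial^\alpha\varphi(c),$$
where the finitely many analytic coefficients $\kappa_\alpha$ do not depend on $\varphi$. If they vanish for every $l$, we are done.

Otherwise, fix an $l$ for which they do not. Let $m$ be the largest order of a nonzero coefficient, and choose $(c_0,\tau_0)$ where some coefficient of order $m$ is nonzero. Every element $\varphi(c)$ of $\mathcal U$ solves
$$\sum_\alpha\kappa_\alpha(c,\tau_0)\,\partial^\alpha\varphi=0.$$

A nonzero homogeneous constant-coefficient operator of order $m$ maps forms of degree $j+m$ onto forms of degree $j$. Solving degree by degree shows that the displayed operator maps $n$-jets at $c_0$ onto $(n-m)$-jets. The $n$-jets of its solutions therefore span a space of dimension at most
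$$\binom{n+k}{k}-\binom{n-m+k}{k}=O(n^{k-1}).$$
These jets determine the elements of $\mathcal U_{\le n}$, which is a contradiction. ∎

**Lemma 10 (Geometry of $\Gamma$-Closed Algebras).** *Let $\mathcal C$ be an algebra of rank $k\ge 1$ with $\Gamma(\mathcal C,\mathcal C)\subset\mathcal C$.*

1. *For $u,h\in\mathcal C$ and $\Phi_t(x)=x+t\nabla u(x)$, the function $h\circ\Phi_t$ is a polynomial in $t$ with coefficients in $\mathcal C$. In particular, $\Phi_t$ maps fibres into fibres.*
2. *A regular fibre $L$ is a closed submanifold, with normal space $\{\nabla u(y):u\in\mathcal C\}$ at each $y\in L$. Regular fibres are equidistant. Each $h\in\mathcal C$ is bounded within any fixed distance of $L$.*
3. *If $\mathcal C$ is saturated, then $\Delta\mathcal C\subset\mathcal C$.*
4. *Suppose $\mathcal C$ is spanned by homogeneous polynomials. Let $P$ project orthogonally onto the span of all gradients of its elements at all points. On a regular fibre, $Py$ is normal at $y$ and $|Py|$ is constant.*

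*Proof.* **(1)** Locally and for small $t$, define an analytic function $u_t$ by
$$u_t\circ\Phi_t=u+\tfrac t2|\nabla u|^2.$$
Differentiating in $x$ and in $t$ gives
$$\nabla u_t\circ\Phi_t=\nabla u,\qquad \partial_tu_t=-\tfrac12\Gamma(u_t,u_t).\tag{5}$$
By the second identity, the Taylor coefficients of $u_t$ in $t$ lie in $\mathcal C$. By the first,
$$\partial_t^n(h\circ\Phi_t)\big|_{t=0}=\big(\partial_t+\Gamma(u_t,\cdot)\big)^nh\,\big|_{t=0}\in\mathcal C.$$

**(2)** Choose $c_1,\dots,c_k\in\mathcal C$ with independent gradients at one point of $L$. The matrix $\Gamma(c_l,c_m)$ is constant on $L$, so the gradients are independent throughout $L$. This gives the first claim.

If $y$ is a point of $L$ nearest to $x$, then $x=y+\nabla u(y)$ with $u=\sum_l s_lc_l$. The coefficients $s_l$ are bounded in terms of $\operatorname{dist}(x,L)$. By part 1, $h(y+\nabla u(y))$ is a polynomial in $s$ that does not depend on $y\in L$. This gives boundedness.

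The same map moves every point of $L$ by the distance $\operatorname{dist}(x,L)$ into the fibre $L'$ of $x$. Hence $\operatorname{dist}(y',L')\le\operatorname{dist}(x,L)$ for all $y'\in L$ and $x\in L'$. If $L'$ is regular, the reverse inequality holds too.

**(3)** Fix $u\in\mathcal C$ and a regular fibre $L$, with $c_1,\dots,c_k$ as above. By part 1,
$$\delta(t)=\det\big[\Gamma(c_l\circ\Phi_t,c_m)(x)\big]_{l,m}$$
does not depend on $x\in L$. It is a polynomial in $t$ with $\delta(0)\ne0$. We claim that $d\Phi_t(x)$ is invertible whenever $\delta(t)\ne0$.

For such $t$, the kernel of $d\Phi_t(x)$ is tangent to $L$, and the $\nabla c_l$ are independent at $\Phi_t(x)$. The vector $\nabla u(x)$ lies in their span. Indeed, the minors that express this are polynomials in $t$, and they vanish for small $t$ by (5). So we can choose $u'\in\mathcal C$ with $\nabla u'(\Phi_t(x))=\nabla u(x)$. The function
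$$|\nabla u'\circ\Phi_t-\nabla u|^2=\Gamma(u',u')\circ\Phi_t-2\,\partial_t(u'\circ\Phi_t)+\Gamma(u,u)$$
belongs to $\mathcal C$ and vanishes at $x$, so it vanishes on $L$. Thus $y\mapsto y-t\nabla u'(y)$ is a left inverse of $\Phi_t$ on $L$. This proves the claim.

Now $d\Phi_t=\mathrm{Id}+t\operatorname{Hess}u$. So every nonzero eigenvalue $\lambda$ of $\operatorname{Hess}u$ on $L$ satisfies $\delta(-1/\lambda)=0$. The eigenvalues therefore lie in a fixed finite set, and by continuity they are constant on components of $L$. Their sum $\Delta u$ is then a function of $c$ on a box, and so belongs to $\mathcal C$.

**(4)** Let $y_*$ be a point of $L$ nearest to the origin, and choose $u\in\mathcal C$ with $\nabla u(y_*)=-y_*$. Take $y\in L$ and put $z=y+\nabla u(y)$.

For $0\le t<1$, the point $y+t\nabla u(y)$ lies in the fibre of $(1-t)y_*$. By homogeneity, this fibre is $(1-t)L$. Dividing by $1-t$ shows that $y+sz\in L$ for all $s\ge0$.

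By part 2, each $h\in\mathcal C$ is bounded on every ray with direction $z$. Being a polynomial, it is constant on each such ray. Hence $Pz=0$, that is, $Py=-\nabla u(y)$. This vector is normal to $L$, and its length is constant on $L$. ∎

### 7.2 Proof of Theorem 7

On polynomials, $T=e^{\Delta/2}$ is a bijection that preserves degrees and leading homogeneous forms. The Hermite expansion gives
$$a\star b:=T\big(T^{-1}a\cdot T^{-1}b\big)=\sum_\alpha\frac{\partial^\alpha a\;\partial^\alpha b}{\alpha!}.\tag{6}$$

Let $\mathcal A=\mathbb R[e_1,\dots,e_p]$ and $\mathcal U=T\mathcal A$, and let $\mathcal B$ be the saturation of $\mathcal U$. Since $\dim\mathcal U_{\le n}=\dim\mathcal A_{\le n}$, equation (4) gives $\operatorname{rank}\mathcal B\ge k$.

For $a\in\mathcal A$ we have $\nabla Ta(x)=\mathbb E[N\,a(x+N)]$. Approximating $a$ in $L^2$ by simple functions of $E$ shows that this vector lies in the span of the gradients of the response functions at $x$. By Lemma 3,
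$$\operatorname{cdim}E\ge\operatorname{rank}\mathcal B\ge k.\tag{7}$$

**(b) ⇔ (c).** By the chain rule, (b) says that $\mathcal A_E$ is $\Gamma$-closed. Lemma 10 then gives (c) and the equidistance claim. The converse follows from $2\Gamma(a,b)=\Delta(ab)-a\Delta b-b\Delta a$.

**(a) ⇒ (c).** By (7), $\operatorname{rank}\mathcal B=k$. This is the only consequence of (a) that we use.

*(i) The algebra $\mathcal B$ is closed under $\star$.* We have $\mathcal U\star\mathcal U\subset\mathcal U$. By (6), $\star$-multiplication by a polynomial is a differential operator. Lemma 9 therefore gives $\mathcal U\star\mathcal B\subset\mathcal B$. Since $\star$ is commutative, a second application gives $\mathcal B\star\mathcal B\subset\mathcal B$.

*(ii) We may assume that the fibres of $\mathcal B$ are compact.* Discard the directions along which all elements of $\mathcal B$ are invariant; this is compatible with $T$, $\Gamma$ and $\Delta$.

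For $b\in\mathcal B$, the function $b\star b=\sum_\alpha(\partial^\alpha b)^2/\alpha!$ is constant on fibres. Let $\mathcal H$ be the algebra generated by $\mathcal B$ and all derivatives of its elements. Every element of $\mathcal H$ is then bounded on each fibre of $\mathcal B$.

It suffices to show that $\mathcal H$ contains all linear forms. Choose linear coordinates $(x',x'')$ such that $x'$ spans the linear forms in $\mathcal H$. If $x''$ is nonempty, some element of $\mathcal H$ depends on it. Take one of least degree. Its first derivatives lie in $\mathcal H$, so they depend only on $x'$. It is therefore a polynomial in $x'$ plus a nonzero linear form in $x''$. That linear form lies in $\mathcal H$, a contradiction.

*(iii) Leading forms.* Let $\mathcal G$ be the algebra spanned by the leading forms of elements of $\mathcal B$. It has rank $k$, by (4) and $\dim\mathcal G_{\le n}=\dim\mathcal B_{\le n}$.

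Suppose $a,b\in\mathcal B$ have leading forms $g,g'$. By (6), $\Gamma(g,g')$ is either zero or the leading form of $a\star b-ab$. Thus $\mathcal G$ is $\Gamma$-closed.

If $a$ has degree $m$, the operator $b\mapsto a\star b$ has order $m$ and principal part $g(\partial)$. Take its $m$-fold commutator with multiplication by $u\in\mathcal B$, and apply the result to $1$. This yields $m!\,g(\nabla u)$. Hence
$$g(\nabla u)\in\mathcal B\qquad\text{for all }g\in\mathcal G,\ u\in\mathcal B.\tag{8}$$

*(iv) A projected inner product.* Let $P$ be the projection of Lemma 10(4) for $\mathcal G$, and put $\Gamma_P(a,b)=P\nabla a\cdot P\nabla b$. We show that $\mathcal B$ is $\Gamma_P$-closed.

Choose $c_1,\dots,c_k\in\mathcal B$, of degrees $m_l$, whose leading forms $g_l$ have independent gradients at some point $y$. By Lemma 10(4), $Py=\sum_l s_l\nabla g_l(y)$ for some coefficients $s_l$. The point $Py$ is regular for $\mathcal G$, because it lies in the same fibre as $y$. As $R\to\infty$,
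$$R^{1-m_l}\nabla c_l(Ry)\to\nabla g_l(y).$$

Fix a large $R$ and put $x_*=Ry$. The vectors $P\nabla c_l(x_*)$ are then independent. Moreover, there is a nonempty open set of $\sigma\in\mathbb R^k$ such that $\nabla(\sigma\cdot c)(x)$ is regular for $\mathcal G$ for all $x$ in a small box around $x_*$.

Let $x$ move in this box with $c(x)$ fixed. By (8), the vector $\nabla(\sigma\cdot c)(x)$ stays in one regular fibre of $\mathcal G$. By Lemma 10(4), $|P\nabla(\sigma\cdot c)(x)|^2$ is constant. This holds for an open set of $\sigma$, so each $\Gamma_P(c_l,c_m)$ is a function of $c$ on the box. The chain rule and saturation give $\Gamma_P(\mathcal B,\mathcal B)\subset\mathcal B$.

*(v) The projection is the identity.* Let $L$ be the fibre of $\mathcal B$ through $x_*$. The matrix $\Gamma_P(c_l,c_m)$ is constant and nonsingular on $L$. So $L$ is a compact submanifold whose normal spaces are spanned by the $\nabla c_l$, and $P$ is injective on each normal space.

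Let $Pw=0$. At a point where $w\cdot x$ is maximal on $L$, the vector $w$ is normal to $L$. Hence $w=0$.

So $\mathcal B$ is $\Gamma$-closed, and Lemma 10(3) gives $\Delta\mathcal B\subset\mathcal B$. Then $\mathcal A=e^{-\Delta/2}\mathcal U\subset\mathcal B$. The two algebras have the same rank, so $\mathcal B=\mathcal A_E$. This proves (c).

**(c) ⇒ (a), and the remaining claims.** Let $a\bullet_nb$ denote the inner product of the tensors of $n$-th derivatives of $a$ and $b$. The recursion
$$2\,a\bullet_{n+1}b=\Delta(a\bullet_nb)-(\Delta a)\bullet_nb-a\bullet_n(\Delta b)$$
shows that $\mathcal A_E$ is closed under every $\bullet_n$.

Let $V$ be the span of the gradients of the leading forms of $\mathcal A_E$, and let $P$ now project onto $V$. Suppose $b\in\mathcal A_E$ has degree $m\ge1$. Then $b\bullet_{m-1}b$ is a sum of squares of affine functions, whose linear parts span the same space as the gradients of the leading form of $b$. Adding finitely many such sums and subtracting a constant, we find
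$$(x-x_0)^\top Q(x-x_0)\in\mathcal A_E,$$
where $Q$ is positive semidefinite with range $V$. Repeated use of $\Gamma$ gives the same statement for each power of $Q$. Since $P$ is a polynomial in $Q$ without constant term,
$$\varrho(x):=|P(x-x_0)|^2\in\mathcal A_E.$$

The operator $\frac12\Gamma(\varrho,\cdot)$ is the Euler operator in the variables $P(x-x_0)$. So $\mathcal A_E$ contains the parts of its elements that are homogeneous in these variables. If such a part depended on the remaining variables, its leading form would too, contrary to the definition of $V$. This proves the last sentence of the theorem.

Finally, let $x,x'$ lie in one fibre, and put $\nu=\mathcal N(x,\mathrm{Id})-\mathcal N(x',\mathrm{Id})$. Since $T$ preserves $\mathcal A_E$,
$$\int h\,\varrho^n\,d\nu=0\qquad\text{for all }h\in\mathcal A_E,\ n\ge0.$$
The image of $h\nu$ under $\varrho$ has an exponential moment and all its moments vanish, so it is zero. Hence $\int_{\varrho\le R}h\,d\nu=0$ for all $R$.

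The map $E$ is bounded on $\{\varrho\le R\}$. By the Weierstrass approximation theorem, the image under $E$ of $\nu$ restricted to that set is zero. Letting $R\to\infty$ shows that $E(x+N)$ and $E(x'+N)$ have the same law. The response functions thus have rank at most $k$, and Lemma 3 with (7) gives (a). ∎

### 7.3 Proof of Corollary 8

Let $\gamma=\mathcal N(0,(\mathrm{Id}-M^2)^{-1})$. The operator $Kf(x)=Tf(Mx)$ is self-adjoint on $L^2(\gamma)$. By Mehler's formula it has an eigenbasis of Hermite polynomials, whose eigenvalues are products of powers of the eigenvalues of $M$. Each eigenspace is therefore finite-dimensional and consists of polynomials.

The square-integrable functions of $\pi$ form a closed $K$-invariant subspace. This subspace is spanned by eigenfunctions, so the algebra $\mathcal C$ of polynomials in it is dense in it. Also $K\mathcal C\subset\mathcal C$. If $\mathcal C$ contains only constants, the claim is trivial.

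Otherwise, apply Hilbert's basis theorem to the ideal generated by the polynomials $a(x)-a(x')$, for $a\in\mathcal C$. It gives finitely many $e_1,\dots,e_p\in\mathcal C$ with the same fibres as $\mathcal C$, and we may enlarge this list so that it has the rank $k$ of $\mathcal C$. Every element of $\mathcal C$ is a Borel function of $E=(e_1,\dots,e_p)$. So $E$ and $\pi$ have the same events up to null sets.

Since $M$ is invertible and $K\mathcal C\subset\mathcal C$, the family $T\,\mathbb R[e_1,\dots,e_p]$ has rank at most $k$. By (7) its rank is exactly $k$, and the proof of (a) ⇒ (c) applies. ∎
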